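# Sample Exponents for Equilibrium Causal Twins: Feedback, Fixed Designs, and Random Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual in a feedback system can be identified and still be out of statistical reach. Dadgostari and Nazemi bound the query error of a digital twin by a power $s$ of its moment error, but leave $s$ unquantified. We determine the worst-case order of $\log(1/s)$ for stable, fully observed linear Gaussian systems with independent noises and a known graph. If the query is identified and each feedback component has at most $k$ unprobed changed mechanisms, then $s=9^{-k^2}$ is valid on compact sets of models. For $k\ge19$ we construct globally identified twins that admit no exponent above $2^{-\lfloor k/19\rfloor^2}$, and we prove a corresponding sample lower bound for every test. We then allow bounded-dose experiments on $r$ of the $m$ changed mechanisms, where $m\ge76(r+1)$. For queries identified without experiments, let $\nu$ be the worst-case exponent of $1/\varepsilon$ in the sample size needed for validation at tolerance $\varepsilon$. We show that $\log\nu=\Theta(m^2)$ if the probed mechanisms are chosen deterministically in advance. If they may be chosen randomly or adaptively, then $\log\nu=\Theta\big((m/(r+1))^2\big)$.

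## 1 Introduction

A twin is accepted or rejected on the basis of finitely many observations. Identification guarantees that a twin with the wrong counterfactual has the wrong distribution. It does not say how wrong that distribution must be. Under feedback, a visible counterfactual error can produce an extremely small distributional error.

Dadgostari and Nazemi (2026) connect the two errors through a modulus,
$$
\text{query error}\;\le\;C_L\,(\text{moment error})^{s}.
$$
Their Proposition 6 obtains some $s>0$ from the Łojasiewicz inequality, and their Corollary 7 converts it into a finite-sample tolerance. Their Theorem 42 separately studies the smallest number of experiments that identifies a query. This paper asks how small $s$ can be, and how much experiments can improve it when none is needed for identification.

Slow rates at singular parameters are familiar in likelihood and moment inference (Rotnitzky et al., 2000; Dovonon and Renault, 2013) and in finite mixtures (Heinrich and Kahn, 2018). In causal inference, Schulman and Srivastava (2016) exhibit large condition numbers, which concern the constant in an error bound. Dörfler et al. (2024) encode quadratic equations in linear models with correlated errors, spending new nodes on each equation. Recent work on cyclic linear models treats population identification (Boushehrian et al., 2026) and the cost of recovering feedback components (Oh et al., 2026). To our knowledge, neither the validation exponent nor its dependence on an experimental budget has been determined.

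**Main results.** First, we show that $\log(1/s)=O(k^2)$, where $k$ is the largest number of unprobed changed mechanisms in one feedback component. The size of the surrounding system does not enter the exponent.

Second, we show that this order is attained. The construction fits order $k^2$ successive squarings into $k$ mechanisms with independent noises. With 57 changed mechanisms, it gives a globally identified twin whose validation at tolerance $1/80$ requires at least $10^{1024}$ observations, unless a changed mechanism is probed.

Third, we construct one twin that resists every fixed design probing at most $m/53$ of its $m$ changed mechanisms. Its query is identified without experiments, yet each such design leaves $\log(1/s)=\Omega(m^2)$.

Fourth, we determine the value of randomizing the design. For $m\ge76(r+1)$, a budget of $r$ random probes reduces the logarithm of the worst-case sample exponent from $\Theta(m^2)$ to $\Theta((m/(r+1))^2)$. Adaptive selection cannot improve that order.

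**Scope.** All results concern the linear Gaussian class of Section 2 and are worst-case statements. The upper bounds control exponents, and their multiplicative constants depend on the instance. The lower bounds use specially constructed twins and bounded intervention doses.

**Organization.** Section 2 defines the model and the validation problem. Section 3 bounds the modulus, and Section 4 compares fixed and randomized designs. Section 5 presents the constructions. Limitations follow, and the appendices contain the proofs.

## 2 Twins, queries, and experimental budgets

### 2.1 Model and counterfactual queries

All $d$ variables are observed and satisfy
$$
V=BV+U,\qquad U\sim N(0,\Omega),\qquad \rho(B)<1,
$$
where $\Omega$ is diagonal and positive. A known graph $G$ without self-loops requires $B_{ij}=0$ unless $j\to i$ is an edge. A *feedback component* is a strongly connected component of $G$.

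The twin $\theta_0$ is a specified model. A set $\mathfrak D$ of $m$ *changed* nodes has unknown coefficients and noise variances. The remaining nodes, denoted $F$, are known to have the twin's mechanisms. We parameterize models by $C=\Omega^{-1/2}(I-B)$, so the passive covariance satisfies $\Sigma^{-1}=C^\top C$. The restrictions above confine $C$ to an affine space.

A query $\chi$ is a continuously differentiable real function on an open set $\Theta$ of stable models in that space. Our lower bounds use linear combinations of
$$
e(a\to b)=\frac{[(I-B)^{-1}]_{ba}}{[(I-B)^{-1}]_{aa}},
$$
and $\Theta$ then consists of all stable models for which the denominators are nonzero. For every unit, $e(a\to b)$ is the counterfactual change in $V_b$ when $V_a$ is clamped one above its factual value.

An *instance* consists of these data and a compact set $\mathcal K\subset\Theta$ containing $\theta_0$. Unmarked norms are Euclidean or Frobenius norms.

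### 2.2 The moment modulus

A unit shift of equation $i$ leaves the covariance unchanged and produces the mean $\mu_i=(I-B)^{-1}e_i$. For a set $T\subseteq\mathfrak D$ of probed nodes, put
$$
R_T(\theta)=\|\Sigma(\theta)-\Sigma(\theta_0)\|+\sum_{i\in T}\|\mu_i(\theta)-\mu_i(\theta_0)\|.
$$

**Definition 1 (Identification and valid exponents).** The set $T$ *identifies* the query if $\chi$ is constant on $\{\theta\in\Theta:R_T(\theta)=0\}$. The instance is *passively identified* if $T=\varnothing$ does so. An exponent $s>0$ is *valid for $T$* if, for some finite $C_L$,
$$
|\chi(\theta)-\chi(\theta_0)|\le C_L\,R_T(\theta)^s\qquad(\theta\in\mathcal K).\tag{1}
$$

Up to constants, (1) is the selected-summary modulus of Dadgostari and Nazemi for this design. They center it at the true system. The inequality is the same whichever of the two models is called the twin.

### 2.3 Validation with a budget

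A *regime* clamps or shifts any set of nodes, with doses in $[-1,1]$, and must be well posed on $\mathcal K$. A procedure chooses regimes sequentially and observes one fresh equilibrium in each. It may use randomization and earlier observations.

**Definition 2 (Validators).** An *$\varepsilon$-validator* accepts with probability at least $0.9$ when the system is $\theta_0$. It accepts with probability at most $0.1$ when the system is any $\theta\in\mathcal K$ with $|\chi(\theta)-\chi(\theta_0)|\ge\varepsilon$. It has *budget $r$* if it always targets at most $r$ distinct changed nodes in total. It is *fixed* if those nodes lie in a set of size at most $r$ determined by the instance and $\varepsilon$ alone.

Interventions on $F$ are free. The sample size of a validator is the maximum number of observations it uses.

## 3 The validation modulus under feedback

We begin with a guarantee that holds for every identified query.

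**Theorem 3 (A guaranteed exponent).** Suppose $T$ identifies the query and each feedback component contains at most $k$ nodes of $\mathfrak D\setminus T$. Then $s=9^{-k^2}$ is valid for $T$. If $k\le1$, then $s=1$ is valid.

*Proof.* See Appendix A. □

**Interpretation.** Losses of regularity do not accumulate from one feedback component to the next. In particular, acyclic graphs always give a Lipschitz modulus. The next result shows that the quadratic dependence within a component is necessary.

**Theorem 4 (An identified twin with a nearly extremal exponent).** Let $k\ge19$ and $L=\lfloor k/19\rfloor$. There is an instance with $d\le k^2$ whose $k$ changed nodes form one feedback component, whose query is a single effect $e(a\to b)$, and which has the following properties.

(a) The twin has unit noise variances and coefficients in $\{0,\pm\frac12,\pm1\}$. It is the only model in $\Theta$ with its passive law.

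(b) No exponent $s>2^{-L^2}$ is valid for $T=\varnothing$.

(c) For $0<\varepsilon\le1/64$, every $\varepsilon$-validator with budget zero has sample size at least
$$
(8\varepsilon)^{-2^{L^2+1}}.
$$

*Proof.* See Appendix C. □

**Interpretation.** Part (c) applies to all tests, including tests that use more than means and covariances. The alternatives in the proof have $\|B_{\mathfrak D\mathfrak D}\|\le13\varepsilon$ and noise variances in $[1,2]$. The difficulty therefore arises far from instability and without small noise variances.

The twin in Theorem 4 assigns zero to some permitted edges, and it uses many invariant nodes. Neither feature causes the small exponent.

**Proposition 5 (Nonzero edges and total size).**

(a) For every $k\ge19$ there is an instance with $k$ changed nodes in which the twin is nonzero on every edge of $G$, including all edges between changed nodes. No $s>2^{-\lfloor k/19\rfloor^2}$ is valid for $T=\varnothing$.

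(b) There is an absolute $c>0$ such that, for all large $d$, some instance with $d$ nodes, all changed, admits no $s>2^{-cd^2/\log^2d}$ for $T=\varnothing$.

In both cases the query is a single effect, and the twin is the only model in $\Theta$ with its passive law.

*Proof.* See Appendix C. □

## 4 Fixed and randomized designs

One well-chosen probe repairs Theorem 4, because $e(a\to b)$ can be read from $\mu_a$. For a query that combines many effects, no small fixed set of probes need suffice.

**Theorem 6 (One twin resists every small fixed design).** Let $m\ge53$ and $L=\lfloor m/53\rfloor$. There is a passively identified instance with $m$ changed nodes and $d\le m^2$, whose query is a linear combination of effects, such that:

(a) for every $T\subseteq\mathfrak D$ with $|T|\le L$, no exponent $s>2^{-L^2}$ is valid for $T$;

(b) for some $c>0$ and all sufficiently small $\varepsilon$, every fixed $\varepsilon$-validator with budget $L$ has sample size at least $c\,\varepsilon^{-2^{L^2+1}}$.

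*Proof.* See Appendix C. □

Let $\nu_{\rm rand}(m,r)$ be the infimum of the numbers $\nu$ such that every passively identified instance with $m$ changed nodes has $\varepsilon$-validators of budget $r$ and sample size $O(\varepsilon^{-\nu})$ as $\varepsilon\to0$. The implicit constant may depend on the instance. Define $\nu_{\rm fix}(m,r)$ in the same way using fixed validators.

**Theorem 7 (The exchange between probes and observations).** For integers $r\ge0$ and $m\ge76(r+1)$,
$$
2^{\lfloor m/53\rfloor^2+1}\;\le\;\nu_{\rm fix}(m,r)\;\le\;2\cdot9^{m^2},
$$
$$
2^{\lfloor m/(76(r+1))\rfloor^2+1}\;\le\;\nu_{\rm rand}(m,r)\;\le\;2\cdot9^{\lceil6m/(r+1)\rceil^2}.
$$
Consequently,
$$
\log\nu_{\rm fix}(m,r)=\Theta(m^2),\qquad
\log\nu_{\rm rand}(m,r)=\Theta\!\left(\frac{m^2}{(r+1)^2}\right),
$$
with absolute constants. The second upper bound is achieved by probing a uniformly random set of nodes, without adaptation.

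*Proof.* See Appendices A and C. □

**Interpretation.** The minimum identifying design is empty in all these instances, so its size says nothing about their statistical difficulty. When $r$ is a small constant fraction of $m$, randomization makes the sample exponent an absolute constant, although our bound on it is very large. The best fixed design can still have exponent $2^{\Omega(m^2)}$. An error that moves many mechanisms is likely to meet a random probe. An error that moves few mechanisms is controlled by Theorem 3 with a small $k$.

## 5 Quadratic systems inside a feedback component

The lower bounds share one construction. Missing edges constrain an orthonormal basis, and orthogonality then supplies one quadratic equation for each pair of mechanisms.

### 5.1 Missing edges as subspace constraints

Let $u_1,\dots,u_k$ be an orthonormal basis of $\mathbb R^k$, and take vectors $\gamma_z$, $z\in F$. For each $i\in\mathfrak D=\{1,\dots,k\}$, choose $F_i\subseteq F$ so that
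$$
\Lambda_i=\{\gamma_z:z\in F_i\}^\perp
$$
contains $u_i$. Let $G$ have all edges within $\mathfrak D$, no edges into $F$, and the edge $z\to i$ exactly when $z\notin F_i$. The twin has unit noise variances and equations
$$
V_F=U_F,\qquad V_{\mathfrak D}=\Gamma V_F+U_{\mathfrak D},\qquad \Gamma_{iz}=\langle u_i,\gamma_z\rangle.
$$
Any subspaces $\Lambda_i\ni u_i$ can be obtained with $d\le k^2$, by using separate roots for a basis of each $\Lambda_i^\perp$.

Call an orthonormal basis $q$ a *frame* if $\langle q_i,u_i\rangle>0$ for all $i$. It is *admissible* if also $q_i\in\Lambda_i$ for all $i$. Every frame defines a model $\theta(q)$ on $G$, not necessarily stable, by
$$
\sum_j\langle q_i,u_j\rangle V_j=\sum_{z\notin F_i}\langle q_i,\gamma_z\rangle V_z+\widetilde U_i,\qquad \widetilde U\sim N(0,I).
$$
Its *defect* $\delta\ge0$ is given by $\delta^2=\sum_i\sum_{z\in F_i}\langle q_i,\gamma_z\rangle^2$.

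**Lemma 8 (Frames and observable laws).**

(a) Every model with the twin's passive law equals $\theta(q)$ for an admissible frame.

(b) In $\theta(q)$, we have $e(a\to b)=\langle q_a,u_b\rangle/\langle q_a,u_a\rangle$.

(c) Suppose $q_i=u_i$ for $i\in T$, and at most $h$ terms in $\delta^2$ are nonzero. In every regime with targets in $F\cup T$, the Kullback–Leibler divergence from the twin to $\theta(q)$ is at most $h\delta^2$. Also $R_T(\theta(q))=O(\delta)$.

*Proof.* See Appendix B. □

### 5.2 Row–column systems

**Definition 9 (Row–column system).** A system of size $p$ and width $w$ consists of linear subspaces $\mathcal R_i,\mathcal C_j\subseteq\mathbb R^p\times\mathbb R^p\times\mathbb R^w$, for $0\le i,j<p$. An *assignment* consists of $p\times p$ matrices $Z,J,K$ and $p\times w$ matrices $X,Y$ such that
$$
(Z_{i\cdot},J_{i\cdot},X_{i\cdot})\in\mathcal R_i,\qquad (Z_{\cdot j},K_{\cdot j},Y_{j\cdot})\in\mathcal C_j.
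$$
Its *residual* $\Delta$ and *magnitude* $\kappa$ are defined by
$$
\Delta=XY^\top-J-K,\qquad
\kappa^2=6\|Z\|^2+\|J+\Delta\|^2+\|K\|^2+\|X\|^2+\|Y\|^2.
$$
A *solution* is an assignment with $\Delta=0$.

We call the $w$ columns of $X$ and $Y$ *labels*. An assignment *avoids a label* if that column vanishes in both matrices. It *avoids line $i$* if row and column $i$ vanish in $Z,J,K$, and row $i$ vanishes in $X,Y$.

**Lemma 10 (Realization).** For any such system, put $k=16p+w$. There are a basis $u$, subspaces $\Lambda_i\ni u_i$, and distinguished nodes $a_i,b'_j$, with each of the $k$ nodes attached to one line or one label, such that:

(a) Every admissible frame yields a solution with $Z_{ij}=4e(a_i\to b'_j)$. If zero is the only solution, then $u$ is the only admissible frame.

(b) Every assignment with $\kappa\le1/4$ yields a frame $q$ with $\operatorname{dist}(q_i,\Lambda_i)\le\|\Delta\|/2$ for all $i$. Its model has $4e(a_i\to b'_j)=Z_{ij}$, $\|B_{\mathfrak D\mathfrak D}\|\le\kappa$, and noise variances in $[1,2]$. Moreover, $q_i=u_i$ at every node attached to an avoided line or label.

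*Proof.* See Appendix B. □

It remains to design the equations. A matrix product contains many unwanted terms. The next lemma orders the variables so that these terms cannot interrupt a chain of squarings.

**Lemma 11 (Quadratically many squarings).** For $L\ge1$ and $w\ge3L$, there is a system of size $L$ and width $w$ whose only solution is zero. For every $0<t\le1/16$, it has an assignment with $Z_{00}=t$ and $\kappa\le\sqrt{10}\,t$. The residual of this assignment has at most one nonzero entry, of absolute value at most $(2t)^{2^{L^2}}/4$.

*Proof.* See Appendix B. □

Polynomial interpolation then spreads this computation so that no small set of mechanisms is indispensable.

**Lemma 12 (Encoding against probes).** For $L\ge1$ and $w\ge5L$, there are a system of size $3L$ and width $w$ and a linear functional $\ell$ such that every solution has $\ell(Z)=0$. Given any $L$ or fewer lines, any $L$ or fewer labels, and $0<t\le1/16$, there is an assignment that avoids them and satisfies
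$$
\ell(Z)=t,\qquad \kappa=O(t),\qquad \|\Delta\|=O\big(t^{2^{L^2}}\big).
$$
The implicit constants depend only on the system.

*Proof.* See Appendix B. □

## 6 Discussion and limitations

**Relation to existing theory.** Describing Gaussian equivalence by constrained rotations is standard (Rubio-Ramírez et al., 2010; Ghassami et al., 2020). Repeated squaring is the classical source of weak error bounds (Kollár, 1999; Sturm, 2000). The ordering in Lemma 11 is in the spirit of Strassen's (1987) degeneration of matrix multiplication to quadratically many scalar products. Here the unwanted terms remain present and are controlled by the ordering. Lemma 12 borrows polynomial sharing from secure computation (Ben-Or et al., 1988; Franklin and Yung, 1992), with an aim related to the probe-resistant circuits of Ishai et al. (2003). Theorem 3 reduces the problem to an effective inequality of Kurdyka and Spodzieja (2014).

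**Statistical scope.** The exponent bounds use only two moments. The sample lower bounds also use Gaussianity, and higher moments may help under other noise laws. The upper bounds do not cover an unknown sensor map. They require identification throughout the open class $\Theta$, rather than only within $\mathcal K$.

**Worst-case scope.** The constructed twins are singular points of their model classes. The results rule out a substantially better general modulus. They do not show that a typical twin is hard to validate.

**Open problems.** The constants multiplying $k^2$ in Theorems 3 and 4 are far apart. When every node is counted, a factor $\log^2d$ separates the bounds on $\log(1/s)$. We also do not determine the fixed-design exponent for budgets above $m/53$.

## 7 Conclusion

In linear Gaussian feedback systems, the worst-case loss between moment accuracy and counterfactual accuracy is governed by the square of the number of unprobed changed mechanisms in a component. A fixed design can probe a small constant fraction of those mechanisms without reducing this order. Random probing does reduce it, at a rate that no adaptive design improves beyond constants in $\log\nu$.

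## Appendix A. Technical arguments for the upper bounds

We use the following result of Kurdyka and Spodzieja (2014), restated as inequality (KS₂) by Kurdyka, Spodzieja, and Szlachcińska (2014). If a real polynomial map $f$ of degree $D$ on $\mathbb R^N$ has a zero, then for some $c>0$ and all $x$,
$$
\|f(x)\|\ge c\left(\frac{\operatorname{dist}(x,f^{-1}(0))}{1+\|x\|^2}\right)^{D(6D-3)^{N-1}}.\tag{2}
$$

**Theorem 3.** Put $S=\mathfrak D\setminus T$ and $\delta=R_T(\theta)$. All implicit constants are uniform on $\mathcal K$. Since $\chi$ is bounded there, it suffices to consider small $\delta$.

Matrix inversion is Lipschitz on the covariances of $\mathcal K$, so $C^\top C=C_0^\top C_0+O(\delta)$. If $c_i^\top$ is row $i$ of $C$, then
$$
\Sigma^{-1}\mu_i=C_{ii}c_i.\tag{3}
$$
The $i$th entry of (3) is $C_{ii}^2$, which is bounded away from zero. Hence every row of $C$ outside $S$ is within $O(\delta)$ of the corresponding row of $C_0$.

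Let $M=CC_0^{-1}$. Then $M^\top M=I+O(\delta)$ and $M^\top=M^{-1}+O(\delta)$. In a topological order of the feedback components, both $M$ and $M^{-1}$ are block lower triangular. Their off-diagonal blocks are therefore $O(\delta)$. For $i\notin S$, row $i$ of each matrix is $e_i^\top+O(\delta)$, so column $i$ of $M$ is $e_i+O(\delta)$.

Thus $M$ is within $O(\delta)$ of a block-diagonal matrix that is the identity outside $S$. Its other blocks $M_a$ are indexed by the nonempty intersections $S_a$ of $S$ with the components.

Let $f_a(M_a)$ list the entries of $M_aM_a^\top-I$, together with the entries of $M_a(C_0)_{S_a,\cdot}$ that the graph requires to vanish. This is a quadratic map in at most $k^2$ variables. It vanishes at $I$, and $f_a(M_a)=O(\delta)$. By (2) and $2\cdot9^{k^2-1}\le9^{k^2}$, it has a zero $Q_a$ with
$$
\|M_a-Q_a\|=O(\delta^s),\qquad s=9^{-k^2}.
$$
For blocks of size one, the zeros are $\pm1$ and we may take $s=1$.

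Assemble the $Q_a$, with the identity outside $S$, into an orthogonal matrix $Q$. Then $C'=QC_0$ respects the graph, has the twin's rows outside $S$, and has the twin's covariance. Also $\|C-C'\|=O(\delta^s)$. For small $\delta$, the segment from $C$ to $C'$ lies in a fixed compact neighborhood of $\mathcal K$ in $\Theta$. Equation (3) gives $R_T(C')=0$, so $\chi(C')=\chi(\theta_0)$. The gradient of $\chi$ is bounded on that neighborhood, which proves (1). □

**Theorem 7, upper bounds.** By Chebyshev's inequality, $O(\zeta^{-2})$ observations estimate $\Sigma$ and any selected means $\mu_i$, all with error below $\zeta/2$, with probability at least $0.95$ uniformly on $\mathcal K$. We accept when every estimate is within $\zeta/2$ of the twin's value.

With no probes, Theorem 3 shows that a query error of at least $\varepsilon$ forces a covariance error of at least $\zeta=c\varepsilon^{9^{m^2}}$. This proves the fixed bound. It also proves the randomized bound when $r=0$ or $\lceil3m/r\rceil\ge m$.

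Otherwise put $k=\lceil3m/r\rceil\le\lceil6m/(r+1)\rceil$, and probe a uniformly random set of $r$ changed nodes. For an alternative $\theta$, let $S$ contain the $k$ changed nodes with the largest errors $\|\mu_i(\theta)-\mu_i(\theta_0)\|$. Apply Theorem 3 to $T=\mathfrak D\setminus S$. There are finitely many choices of $S$, so one constant works for all of them.

If the query error is at least $\varepsilon$, some term of $R_{\mathfrak D\setminus S}$ is at least $\zeta=c\varepsilon^{9^{k^2}}$. Hence either the covariance error is at least $\zeta$, or every node in $S$ has mean error at least $\zeta$. The probes miss $S$ with probability at most $(1-k/m)^r\le e^{-3}<0.05$. The test therefore accepts $\theta$ with probability at most $0.1$, and it accepts the twin with probability at least $0.95$. □

## Appendix B. Technical arguments for the constructions

**Lemma 8.** Write the standardized equations of the changed nodes as $QV_{\mathfrak D}=\Gamma'V_F+\widetilde U$. Given $V_F$, their covariance is $(Q^\top Q)^{-1}$ and their mean is $Q^{-1}\Gamma'V_F$. These agree with the twin exactly when $Q$ is orthogonal and $\Gamma'=Q\Gamma$. Setting $q_i=\sum_jQ_{ij}u_j$ gives $\Gamma'_{iz}=\langle q_i,\gamma_z\rangle$, and the missing edges say that $q_i\in\Lambda_i$. This proves (a).

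For any frame, $(I-B_{\mathfrak D\mathfrak D})^{-1}=Q^\top\operatorname{diag}(Q_{ii})$, which proves (b).

For (c), write $\Gamma'=Q\Gamma-H$, where $H$ contains the deleted entries, so $\|H\|=\delta$. Nodes in $T$ have the twin's mechanisms and have zero coefficients to and from all other changed nodes. Given the roots, the remaining changed nodes have covariance $I$ in both models, and their means differ by a vector of norm $\|HV_F\|$. The divergence is therefore $\frac12\mathbb E\|HV_F\|^2$. Each root has second moment at most two, so Cauchy–Schwarz bounds this by $h\delta^2$. Finally, the regression matrix on the roots is $\Gamma-Q^\top H$, and $\mu_i=e_i$ in both models for $i\in T$. Hence $R_T=O(\delta)$. □

**Lemma 10.** *Coordinates.* Use $4p$ *principal* nodes $a_i,b_i,a'_i,b'_i$, of four types, and number them first. Each principal node $\rho$ owns four coordinate vectors $f_\rho^\tau$ of $\mathbb R^k$, one for each type $\tau$. The remaining $w$ coordinates are the labels. Put
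$$
u_\rho=\tfrac12\sum_\tau f_\rho^\tau.
$$
Complete the basis with the label vectors and, for each $\rho$, three *companions* given by the other rows of a normalized $4\times4$ Hadamard matrix. A principal node with subscript $i$ and its companions are attached to line $i$. Each label node is attached to its label.

For a principal node $\rho$ of type $\tau$, consider the vectors
$$
v_\rho=2u_\rho+\sum_{\sigma\ne\rho}W_{\rho\sigma}f_\sigma^\tau+y_\rho,\tag{4}
$$
where $\sigma$ is principal and $y_\rho$ lies in the label space. Impose the following conditions.

- For $a_i$: $\big((W_{a_ib'_j})_j,\,(-W_{a_ib_j})_j,\,y_{a_i}\big)\in\mathcal R_i$.
- For $b_j$: $\big((W_{b_ja'_i})_i,\,(-W_{b_ja_i})_i,\,y_{b_j}\big)\in\mathcal C_j$.
- For $a'_i$: $W_{a'_ib_j}=-W_{a'_ib'_j}$ for all $j$, and $y_{a'_i}=0$.
- For $b'_j$: $W_{b'_ja_i}=W_{b'_ja'_i}$ for all $i$, and $y_{b'_j}=0$.
- An entry $W_{\rho\sigma}$ with $\sigma<\rho$ of the same type is free. We call it *slack*.

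All other entries of $W$ are zero. Let $\Lambda_\rho$ be the span of these vectors. For a nonprincipal node $j$, let $\Lambda_j=\operatorname{span}(u_1,\dots,u_j)$.

For distinct principal nodes,
$$
\langle v_\rho,v_\sigma\rangle=W_{\rho\sigma}+W_{\sigma\rho}+\langle y_\rho,y_\sigma\rangle+\mathbf 1_{\{\text{same type}\}}\sum_\omega W_{\rho\omega}W_{\sigma\omega}.\tag{5}
$$
Let $\Xi$ be the matrix whose row $\rho$ lists $y_\rho$ and the entries $W_{\rho\omega}$ with $\omega$ of another type. Let $W^{\rm s}$ be the slack matrix. Orthogonality within types is equivalent to
$$
W^{\rm s}=-\operatorname{low}\big(\Xi\Xi^\top+W^{\rm s}(W^{\rm s})^\top\big),\tag{6}
$$
where $\operatorname{low}$ keeps the strictly lower entries within each type.

*Part (a).* Each principal vector of an admissible frame is a positive multiple of a vector (4). Put $Z_{ij}=W_{a_ib'_j}$. Applying (5) to $(a_i,b'_j)$, $(a'_i,b'_j)$, and $(a'_i,b_j)$ gives
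$$
W_{a_ib'_j}=W_{a'_ib'_j}=W_{b_ja'_i}=Z_{ij},\qquad
W_{b'_ja_i}=W_{b'_ja'_i}=W_{a'_ib_j}=-Z_{ij}.\tag{7}
$$
Put $J_{ij}=-W_{a_ib_j}$, $K_{ij}=-W_{b_ja_i}$, $X_{i\cdot}=y_{a_i}$, and $Y_{j\cdot}=y_{b_j}$. This is an assignment, and orthogonality of $(a_i,b_j)$ says that $\Delta_{ij}=0$. Since $\langle v_{a_i},u_{b'_j}\rangle=Z_{ij}/2$ and $\langle v_{a_i},u_{a_i}\rangle=2$, Lemma 8(b) gives the stated effect.

If the solution is zero, then $\Xi=0$. Equation (6) becomes $W^{\rm s}_{\rho\sigma}=-\sum_{\omega<\sigma}W^{\rm s}_{\rho\omega}W^{\rm s}_{\sigma\omega}$, and induction on $\sigma$ gives $W^{\rm s}=0$. Thus $q_\rho=u_\rho$ at all principal nodes. Induction on $j$ then gives $q_j=u_j$ at the others.

*Part (b).* Define the entries between different types by (7) and
$$
W_{a_ib_j}=-(J+\Delta)_{ij},\quad W_{b_ja_i}=-K_{ij},\quad y_{a_i}=X_{i\cdot},\quad y_{b_j}=Y_{j\cdot}.
$$
Vectors of different types are then orthogonal, and $\|\Xi\|=\kappa$.

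The right side of (6) maps the ball of slack matrices of radius $2\kappa^2$ into itself, because $\kappa^2+4\kappa^4\le2\kappa^2$. It also preserves the subspace whose rows and columns on avoided lines vanish. Brouwer's theorem gives a solution in that subspace. All principal vectors are now orthogonal. Each lies in its prescribed subspace, except that
$$
v_{a_i}+\sum_j\Delta_{ij}f_{b_j}^{a}\in\Lambda_{a_i}.\tag{8}
$$

Write $v_\rho/2=u_\rho+\eta_\rho$. Then $\eta_\rho\perp u_\rho$ and
$$
\sum_\rho\|\eta_\rho\|^2\le\tfrac14(\kappa^2+4\kappa^4)\le\tfrac5{16}\kappa^2.
$$
In the basis $u$, write the matrix with rows $v_\rho/2$ as $[M\ N]$, with $M$ square. We have $\|M-I\|<1/7$, so $H=M^{-1}N$ satisfies $\|H\|^2\le\frac{49}{36}\cdot\frac5{16}\kappa^2$.

For nonprincipal $j$, the vector $u_j-\sum_\rho H_{\rho j}u_\rho$ is orthogonal to every $v_\rho$. Apply Gram–Schmidt to these vectors in increasing order, without normalizing. The results have the form $u_j+\eta_j\in\Lambda_j$ with $\eta_j\perp u_j$. Orthogonalization does not increase length, so $\|\eta_j\|\le\|H_{\cdot j}\|$.

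Normalize all vectors $u_i+\eta_i$ to obtain $q$. Row $i$ of $I-B_{\mathfrak D\mathfrak D}$ lists the coordinates of $u_i+\eta_i$ in the basis $u$. Hence
$$
\|B_{\mathfrak D\mathfrak D}\|^2=\sum_i\|\eta_i\|^2\le\kappa^2,\qquad \Omega_{ii}=1+\|\eta_i\|^2\le2.
$$
The distance bound follows from (8) and $\|v_\rho\|\ge2$. The effects are computed as in (a).

Finally, a principal node on an avoided line has $v_\rho=2u_\rho$, and no other principal vector uses its four coordinates. No principal vector uses an avoided label. Thus $H_{\cdot j}=0$ for the corresponding companion and label nodes, and $q_i=u_i$ at all the required nodes. □

**Lemma 11.** Give the cell $(i,j)$, $0\le i,j<L$, a position, a time, and a label:
$$
\pi(i,j)=(i+j)\bmod L,\qquad g(i,j)=iL+\pi(i,j),\qquad \lambda(i,j)=\pi(i,j)-2i.
$$
The times enumerate $0,\dots,N-1$, where $N=L^2$. There are at most $3L$ labels. Since $\lambda(i,j)\equiv j-i\pmod L$, labels are distinct within each row and within each column.

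Leave $Z$ free, and write $x_{g(i,j)}=Z_{ij}$. Require
$$
X_{i\cdot}=\sum_jZ_{ij}e_{\lambda(i,j)},\qquad Y_{j\cdot}=\sum_iZ_{ij}e_{\lambda(i,j)}.
$$
If $\pi(i,j)<L-1$, require $J_{ij}=Z_{i,(j+1)\bmod L}$. If $\pi(i,j)=L-1$ and $i<L-1$, require $K_{ij}=Z_{i+1,j}$. Set all other entries of $J$ and $K$ to zero. These are row and column constraints, and $J_{ij}+K_{ij}=x_{g(i,j)+1}$ with the convention $x_N=0$. The residual at time $g=g(i,j)$ is therefore
$$
x_g^2+\xi_g(x)-x_{g+1}.\tag{9}
$$
Here $\xi_g$ sums $Z_{ij'}Z_{i'j}$ over pairs $(i',j')\ne(i,j)$ with $\lambda(i,j')=\lambda(i',j)$.

*Every term of $\xi_g$ has a factor later than $g$.* The case $i'=i$ would force $j'=j$. If $i'>i$, the second factor is later. If $i'=i-h$ with $h>0$, then $\pi(i',j)\ge\pi(i,j)-h$. Equality of the labels gives
$$
\pi(i,j')=\pi(i',j)+2h\ge\pi(i,j)+h,
$$
so the first factor is later.

Suppose a solution has a nonzero variable, and let $x_g$ be the latest one. Then (9) gives $x_g^2=0$, a contradiction. So zero is the only solution.

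Now put $t_g=(2t)^{2^g}/2$. Then $t_0=t$ and $t_{g+1}=2t_g^2\le t_g/8$. On the box $x_0=t$, $0\le x_g\le t_g$, we have
$$
0\le\xi_g(x)\le2\Big(\sum_{h>g}t_h\Big)\Big(\sum_ht_h\Big)\le8t\,t_{g+1}\le t_{g+1}/2.
$$
The map that replaces $x_{g+1}$ by $x_g^2+\xi_g(x)$, for $0\le g\le N-2$, therefore preserves the box. At a Brouwer fixed point, all residuals vanish except the last. Since $\xi_{N-1}=0$, that residual is $x_{N-1}^2\le(2t)^{2^N}/4$. Finally,
$$
\kappa^2\le9\sum_{g\ge0}t_g^2\le9\cdot\tfrac{64}{63}\,t^2\le10t^2.\qquad\square
$$

**Lemma 12.** Write $z$ for the $L\times L$ matrix of variables in Lemma 11, with width $3L$. Viewing rows and columns as vectors, its residual has the form
$$
\mathcal E(z)_{ij}=\langle\Phi_iz_{i\cdot},\Psi_jz_{\cdot j}\rangle-(\Phi'_iz_{i\cdot})_j-(\Psi'_jz_{\cdot j})_i
$$
for fixed matrices $\Phi_i,\Psi_j,\Phi'_i,\Psi'_j$.

*The encoded system.* Choose distinct reals $\alpha_0,\dots,\alpha_{L-1},\beta_0,\dots,\beta_{3L-1}$. Interpolate the four families by matrix polynomials of degree below $L$, so that $\Phi(\alpha_i)=\Phi_i$, and likewise for the others. Let $D\in\mathbb R^{L\times3L}$ map $(f(\beta_l))_l$ to $(f(\alpha_i))_i$ for every polynomial $f$ of degree below $3L$. Let $\mathcal V\subset\mathbb R^{3L}$ consist of the evaluation vectors of polynomials of degree below $2L$.

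Decompose the label space orthogonally as $N_0\oplus N_1\oplus N_2$, with $\dim N_1=\dim N_2=L$. Regard $\Phi$ and $\Psi$ as taking values in $N_0$. After a generic rotation, each of $N_1,N_2$ projects onto every set of $L$ label coordinates.

For each $l$, impose the row constraints
$$
Z_{l\cdot}\in\mathcal V,\qquad X_{l\cdot}\in\Phi(\beta_l)DZ_{l\cdot}+N_1,\qquad DJ_{l\cdot}=\Phi'(\beta_l)DZ_{l\cdot},
$$
and the column constraints
$$
Z_{\cdot l}\in\mathcal V,\qquad Y_{l\cdot}\in\Psi(\beta_l)DZ_{\cdot l}+N_2,\qquad DK_{\cdot l}=\Psi'(\beta_l)DZ_{\cdot l}.
$$

*Decoding.* Take any assignment and put $z=DZD^\top$. Because the columns of $Z$ lie in $\mathcal V$, we have $DZ_{l\cdot}=\varphi(\beta_l)$ for a vector polynomial $\varphi$ of degree below $2L$. It satisfies $\varphi(\alpha_i)=z_{i\cdot}$.

Both $\Phi\varphi$ and $\Phi'\varphi$ have degree below $3L$. Hence row $i$ of $DX$ lies in $\Phi_iz_{i\cdot}+N_1$, and row $i$ of $DJD^\top$ is $\Phi'_iz_{i\cdot}$. The same argument applies to $Y$ and $K$. Orthogonality of the three label subspaces gives
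$$
D\Delta D^\top=\mathcal E(z).\tag{10}
$$
Thus every solution has $z=0$. Take $\ell(Z)=(DZD^\top)_{00}$.

*Avoiding probes.* Let $T_0$ and $T_1$ be the specified lines and labels. Since $|T_0|\le L$, interpolation gives a matrix $E\in\mathbb R^{3L\times L}$ with $DE=I$, columns in $\mathcal V$, and zero rows on $T_0$.

Take $z$ from the assignment in Lemma 11, and put $Z=EzE^\top$. Choose the $N_1$ and $N_2$ parts of $X$ and $Y$, linearly in $Z_{l\cdot}$ and $Z_{\cdot l}$, to cancel the labels in $T_1$. Put
$$
J^0_{l\cdot}=E\Phi'(\beta_l)DZ_{l\cdot},\qquad K^0_{\cdot l}=E\Psi'(\beta_l)DZ_{\cdot l}.
$$
This assignment avoids $T_0$ and $T_1$. Its residual $\Delta^0$ also vanishes on the rows and columns in $T_0$.

Let $\Pi=ED$, so that $D(I-\Pi)=0$. Set
$$
J=J^0+\Delta^0(I-\Pi)^\top,\qquad K=K^0+(I-\Pi)\Delta^0\Pi^\top.
$$
The rows added to $J^0$ and the columns added to $K^0$ lie in $\ker D$, so all constraints still hold. Avoidance is preserved because the rows of $E$ on $T_0$ vanish. By (10), the new residual is
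$$
\Delta=\Pi\Delta^0\Pi^\top=E\,\mathcal E(z)E^\top=O\big(t^{2^{L^2}}\big).
$$
All entries of the assignment are $O(t)$, and $\ell(Z)=t$. There are finitely many choices of $T_0$ and $T_1$, so the constants are uniform. □

## Appendix C. Technical arguments for the lower bounds

Except in Proposition 5(a), let $\mathcal K$ consist of the models with the twin's root mechanisms and
$$
\|B_{\mathfrak D\mathfrak D}\|\le\tfrac14,\qquad \|B_{\mathfrak DF}\|\le2\|\Gamma\|,\qquad 1\le\Omega_{ii}\le2.
$$
This is a compact subset of $\Theta$ on which every regime is well posed. It contains the models from Lemma 10(b).

We use one testing inequality. Suppose a procedure with $n$ observations accepts $\theta_0$ with probability at least $0.65$ and accepts $\theta$ with probability at most $0.1$. If every regime it uses has divergence at most $I_{\max}$, the chain rule and Pinsker's inequality give
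$$
nI_{\max}\ge2(0.55)^2>\tfrac12.\tag{11}
$$

**Theorem 4.** Apply Lemma 10 to the system in Lemma 11 with $w=k-16L$. Take $\chi=e(a_0\to b'_0)$.

Each principal subspace is defined by equations that set a coordinate to zero or equate two coordinates up to sign. Choose the $\gamma_z$ to be the normals of an independent set of these equations. For nonprincipal $j$, use the vectors $u_l$, $l>j$. Then $d\le k^2$, and every $\langle u_i,\gamma_z\rangle$ lies in $\{0,\pm\frac12,\pm1\}$. Lemmas 8(a), 10(a), and 11 prove (a).

Set $t=4\varepsilon$. Lemmas 10(b) and 11 give a model in $\mathcal K$ with query value $\varepsilon$ and $\|B_{\mathfrak D\mathfrak D}\|\le13\varepsilon$. The twin's query value is zero. By (8), the only violated equation is the one that sets $J$ to zero in the last cell. Hence the defect has one term, and
$$
\delta\le\tfrac18(8\varepsilon)^{2^{L^2}}.\tag{12}
$$
Lemma 8(c) gives $R_\varnothing=O(\varepsilon^{2^{L^2}})$, which proves (b). It also gives $I_{\max}\le\delta^2$. Now (11) proves (c). □

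**Theorem 6.** Apply Lemma 10 to the system in Lemma 12 with $w=m-48L$. Use a basis of each $\Lambda_i^\perp$ for the roots. Define
$$
\chi=\sum_{l,l'}D_{0l}D_{0l'}\,e(a_l\to b'_{l'}).
$$
On the models supplied by Lemma 10, this equals $\ell(Z)/4$. Lemmas 8(a), 10(a), and 12 show that the query is passively identified, with value zero.

Given $|T|\le L$, choose an assignment with $t=4\varepsilon$ that avoids the lines and labels attached to $T$. For small $\varepsilon$, Lemma 10(b) gives a model in $\mathcal K$ with query value $\varepsilon$, with $q_i=u_i$ on $T$, and with defect $O(\varepsilon^{2^{L^2}})$. Lemma 8(c) proves (a). Together with (11), it proves (b), since the constants are uniform over the finitely many sets $T$. □

**Theorem 7, lower bounds.** The fixed bound follows from Theorem 6.

For the randomized bound, put $L=\lfloor m/(76(r+1))\rfloor$. Take $4r+1$ disjoint copies of the instance in Theorem 4, each with $19L$ changed nodes. Add isolated changed nodes to reach $m$. Let the query be the sum of the copies' queries. This instance is passively identified.

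Under the twin, a validator of budget $r$ targets changed nodes in at most $r$ copies. For some copy, the probability that it ever does so is at most $r/(4r+1)<1/4$. Modify the validator to stop and reject just before it first targets a changed node in that copy. The modified procedure accepts the twin with probability at least $0.65$.

Replace this copy by the alternative in Theorem 4. The query changes by $\varepsilon$, so the modified procedure accepts with probability at most $0.1$. Every regime it uses has divergence at most $\delta^2$, with $\delta$ as in (12). Inequality (11) gives $n\ge(8\varepsilon)^{-2^{L^2+1}}$. □

**Proposition 5(a).** Keep the principal vectors $u_\rho$ and subspaces $\Lambda_\rho$ from Theorem 4. Each $\Lambda_\rho$ has dimension at most $2L$. It contains no other principal basis vector $u_\sigma$, because it uses at most one of the four coordinates owned by $\sigma$.

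The orthogonal complement of the principal basis vectors has dimension at least $15L$. Choose a generic orthonormal basis of this complement, so that none of its vectors lies in any $\Lambda_\rho$. For nonprincipal $j<k$, replace $\Lambda_j$ by
$$
\operatorname{span}\big(\{u_j\}\cup\{u_i+u_k:i<j\}\big),
$$
and keep $\Lambda_k=\mathbb R^k$.

Induction on $j$ still shows that $u$ is the only admissible frame. The principal vectors built in Lemma 10(b) can still be completed, for small $t$, to a frame $q=u+O(t)$. Indeed, for each nonprincipal $j<k$, orthogonality to the earlier vectors is a linear system with matrix $I+O(t)$ and right side $O(t)$. The last vector is then determined.

Now $u_j\notin\Lambda_i$ whenever $i<k$ and $j\ne i$. A generic basis of $\Lambda_i^\perp$ therefore has nonzero inner products with every such $u_j$. Use these bases for the roots. Every permitted entry of $\Gamma$ is then nonzero.

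Take the twin $AV_{\mathfrak D}=\Gamma V_F+U_{\mathfrak D}$, where $A=I-B_0$ and all off-diagonal entries of $B_0$ equal a small positive number. Let $\mathcal K$ be a compact neighborhood of this twin. As in Lemma 8, a model with the same passive law has standardized rows $Q[A,-\Gamma]$, with $Q$ orthogonal, $q_i\in\Lambda_i$, and $(QA)_{ii}>0$. Stability implies
$$
\frac{|\det A|}{\prod_i(QA)_{ii}}=|\det(I-B_{\mathfrak D\mathfrak D})|<2^k.
$$
Thus $(QA)_{ii}>2^{-k}|\det A|/\|A\|_{\rm op}^{k-1}$ for every $i$. For sufficiently small $B_0$, this exceeds $\|B_0\|_{\rm op}$ and forces $Q_{ii}>0$. Hence $q$ is admissible and $Q=I$.

For the near-solution, delete the forbidden entries of $Q\Gamma$. This changes the covariance by $O(t^{2^{L^2}})$. In the basis $u$, the vector $q_{a_0}$ is proportional to $e_{a_0}+ty+O(t^2)$ for a fixed nonzero $y\perp e_{a_0}$. The effects of $a_0$ are
$$
e(a_0\to b)=\frac{(A^{-1}q_{a_0})_b}{(A^{-1}q_{a_0})_{a_0}}.
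$$
Since $A^{-1}y$ is not parallel to $A^{-1}e_{a_0}$, at least one of them changes at order $t$. Use that effect as the query. □

**Proposition 5(b).** We use the Beneš network (Leighton, 1992, Section 3.2). For each $h$, it is a graph with $2^h$ inputs, $2^h$ outputs, and $O(h2^h)$ vertices and edges. Every bijection from inputs to outputs can be routed along vertex-disjoint paths.

In the construction for Theorem 4, the vector $v_{a_i}$ contains each variable in at most three places: a $Z$ coordinate, a label, and a $J$ coordinate. Take two networks with $3L\le2^h<6L$, and make their vertices new labels. Attach the inputs of both networks to the $Z$ coordinates. Attach the outputs of the first to the old labels and those of the second to the $J$ coordinates.

For each $i$, route the required equalities along disjoint paths. Redefine $X_{i\cdot}$ to carry each variable along its paths and to vanish on all other new labels. Treat the columns in the same way, using two further networks. The product $XY^\top$ is unchanged, so Lemma 11 still applies, now with $\kappa=O(t)$ for fixed $L$.

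All subspaces $\Lambda_i$ are now defined by subsets of one list of $O(L\log L)$ equations. The list contains:

- the vanishing of a coordinate, or of the component along a vector $u_l$;
- equality, up to sign, along a network edge or an attachment;
- the equalities among the four coordinates owned by a principal node;
- the equalities for $a'_i$ and $b'_j$, whose normals do not depend on which node of that type imposes them.

Use one root for each equation in this list. Then $d=O(L\log L)$. Lemmas 8 and 10 show, as before, that the twin is identified and no $s>2^{-L^2}$ is valid. Declaring the roots changed preserves identification, because their variances are observed. Choose $L$ of order $d/\log d$ and add isolated nodes to reach exactly $d$. □

## References

Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

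Boushehrian, A., Salehkaleybar, S., and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

Dadgostari, F., and Nazemi, N. (2026). Equilibrium causal digital twins: Validation, transport, and identification limits. arXiv:2607.21667.

Dörfler, J., van der Zander, B., Bläser, M., and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Dovonon, P., and Renault, E. (2013). Testing for common conditionally heteroskedastic factors. *Econometrica* 81.

Franklin, M., and Yung, M. (1992). Communication complexity of secure computation. *STOC*.

Ghassami, A., Yang, A., Kiyavash, N., and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*.

Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

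Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica* 38.

Kurdyka, K., and Spodzieja, S. (2014). Separation of real algebraic sets and the Łojasiewicz exponent. *Proceedings of the American Mathematical Society* 142, 3089–3102.

Kurdyka, K., Spodzieja, S., and Szlachcińska, A. (2014). Metric properties of semialgebraic mappings. arXiv:1412.5088.

Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.

Oh, S., Han, S., and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6.

Rubio-Ramírez, J. F., Waggoner, D. F., and Zha, T. (2010). Structural vector autoregressions: Theory of identification and algorithms for inference. *Review of Economic Studies* 77.

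Schulman, L. J., and Srivastava, P. (2016). Stability of causal inference. *UAI*.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10.
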